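# Dynamic ADMM Without Strong Convexity: The Exact Order of the Tracking Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how accurately the dynamic alternating direction method of multipliers (ADMM) tracks the optimal point of a convex problem whose data perform a random walk with step size $\eta$. Strong convexity is not assumed, and the optimal point may jump. For the underdetermined dynamic LASSO with penalty parameter $\rho$, we show that the steady state mean tracking error is of exact order $(\rho\eta^2)^{1/3}+\eta/\rho$. A fixed penalty therefore gives an error of order $\eta^{2/3}$, although the mean drift of the optimal point is only $O(\eta)$. The best penalty is of order $\eta^{1/4}$ and gives an error of order $\eta^{3/4}$. A moving average of the iterates achieves $O(\eta^{4/5})$, which no penalty achieves without averaging. The upper bounds also hold for dynamic sharing problems with fluctuating prices. Their proof uses a min-max envelope that decreases along the ADMM however small the penalty is.

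## I. Introduction

Resource allocation and estimation problems often have to be solved while their data change. A power system operator divides a load among suppliers whose prices fluctuate, and a receiver estimates a sparse signal through a drifting measurement matrix. For such problems, Cao and Liu [1] study the dynamic ADMM, which performs one ADMM iteration per time slot. When both cost functions are strongly convex and the shared cost is smooth, they bound the tracking error by a constant times the drift of the optimal primal/dual point.

Both applications can violate these assumptions. When two prices cross, the optimal allocation may switch abruptly from one supplier to another. The solution of a LASSO with fewer measurements than unknowns can likewise jump between supports. The dynamic LASSO simulated in [1], with data generated by a random walk of step size $\eta$, is of this kind. The error is observed there to grow with $\eta$, but no theorem of [1] covers it. We ask whether this error is still proportional to the drift and, if not, what its order is.

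In the literature, bounds on the distance to a moving optimal point usually rest on a contraction. The contraction comes from strong convexity [1], [2], from metric subregularity [3], or from a Markov data process that keeps returning to strongly convex instances [4]. For soft thresholding with a fixed matrix, the distance to a moving sparse signal is bounded in [5] under a restricted isometry condition.

For merely convex problems, the known guarantees concern fixed point residuals [6], gradients [7] or objective values [6], [8]. Kamijima, Marumo and Takeda [8] consider arbitrary variations of size $\delta$ per step on a compact domain. They obtain a tight objective gap of order $\delta^{1/2}$ for the proximal gradient method, and $O(\delta^{2/3})$ with acceleration. They also note that jumps rule out a vanishing worst-case bound on the distance. We bound the distance in the mean by using the randomness of the data, as is classical in adaptive filtering [9].

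Our contributions are the following.

- We prove that the mean tracking error of the dynamic ADMM is $O((\rho\eta^2)^{1/3}+\eta/\rho)$ under a growth condition that holds only on average (Theorem 1). A moving average improves this to $O(\eta^{4/5})$ (Theorem 2).
- We show that jumps of the optimal point force the first term (Theorem 3).
- For the dynamic LASSO, we verify all the assumptions and show that both terms are attained. This identifies the order of the best penalty and of the best error (Theorem 4).

Section II states the problem and the algorithm, and Section III contains the general analysis. Section IV treats the dynamic sharing problem and the dynamic LASSO. Section V concludes.

## II. Problem Statement and Algorithm Development

This section describes the data model, recalls the dynamic ADMM, and defines its averaged output.

### A. The Statement of the Problem

At time $k$, the problem is

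$$\text{Minimize}_{x\in\mathbb R^N,\,z\in\mathbb R^M}\quad f_k(x)+g(z)\qquad\text{s.t.}\quad Ax=z,\tag{1}$$

where $f_k=f(\cdot,\theta_k)$, $\theta_k$ is the data vector, and $AA^{\mathsf T}=I$. The LASSO has $A=I$. The sharing problem with $n$ subsystems has $A=n^{-1/2}[I,\dots,I]$ after rescaling $z$.

Write $\Phi(x,\theta)=f(x,\theta)+g(Ax)$. Let $V(\theta)$ be its minimum value and $x^*(\theta)$ a minimizer. A subscript $k$ means evaluation at $\theta_k$. The optimal pair $u_k^*=(z_k^*,\lambda_k^*)$ satisfies

$$z_k^*=Ax_k^*,\qquad \nabla f_k(x_k^*)=-A^{\mathsf T}\lambda_k^*,\qquad \lambda_k^*\in\partial g(z_k^*).$$

The data follow the random walk used in [1], reflected in a compact box $Q$ so that a steady state exists. Thus $\theta_0$ is uniform on $Q$, and $\theta_k$ is the coordinatewise reflection of $\theta_{k-1}+\eta\xi_k$ into $Q$. All entries of the $\xi_k$ are independent and uniform on $[-1,1]$, and $\eta$ is smaller than every side of $Q$. Let $\mathcal F_k$ be the history up to time $k$.

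The transition density is symmetric, so every $\theta_k$ is uniform on $Q$. Given $\mathcal F_{k-1}$, the entries of $\theta_k$ are independent with densities at most $1/\eta$. The increment is conditionally centered unless $\theta_{k-1}$ lies within $\eta$ of the boundary, which has probability $O(\eta)$. Hence

$$\|\theta_k-\theta_{k-1}\|\le C\eta,\qquad \mathbb E\big\|\mathbb E[\theta_k-\theta_{k-1}\mid\mathcal F_{k-1}]\big\|\le C\eta^2.\tag{2}$$

We measure steady state performance by

$$\overline{\mathbb E}X_k=\limsup_{K\to\infty}\frac1K\sum_{k=1}^K\mathbb EX_k,\qquad \underline{\mathbb E}X_k=\liminf_{K\to\infty}\frac1K\sum_{k=1}^K\mathbb EX_k.$$

### B. Preliminaries of the Dynamic ADMM

Fix $u_0=(z_0,\lambda_0)$ with $\lambda_0\in\partial g(z_0)$. For the LASSO, we take $u_0=0$ as in [1]. The dynamic ADMM is

$$\begin{aligned}
x_k&\in\arg\min_x\ f_k(x)+\lambda_{k-1}^{\mathsf T}Ax+\tfrac\rho2\|Ax-z_{k-1}\|^2,\\
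z_k&=\arg\min_z\ g(z)-\lambda_{k-1}^{\mathsf T}z+\tfrac\rho2\|Ax_k-z\|^2,\\
\lambda_k&=\lambda_{k-1}+\rho(Ax_k-z_k).
\end{aligned}$$

Nonunique minimizers are selected measurably throughout. Put $u_k=(z_k,\lambda_k)$ and $\|(z,\lambda)\|_\rho^2=\rho^2\|z\|^2+\|\lambda\|^2$. Define

$$\ell_k=\lambda_{k-1}+\rho(Ax_k-z_{k-1}),\qquad r_k=\|\ell_k-\lambda_{k-1}\|.$$

The optimality conditions of the two subproblems are

$$\nabla f_k(x_k)=-A^{\mathsf T}\ell_k,\qquad \lambda_k=\ell_k+\rho(z_{k-1}-z_k)\in\partial g(z_k).\tag{3}$$

The next lemma is the standard one-step estimate for the ADMM; compare [1], [10].

**Lemma 1.** *We have $\|u_k-u_{k-1}\|_\rho\le r_k$. Moreover, for every $u'=(z',\lambda')$,*

$$\|u_{k-1}-u'\|_\rho^2-\|u_k-u'\|_\rho^2-r_k^2=2\rho\big[\langle\lambda'-\ell_k,Ax_k-z'\rangle+\langle\lambda_k-\lambda',z_k-z'\rangle\big].\tag{4}$$

*Proof.* By (3), $r_k^2=\|u_k-u_{k-1}\|_\rho^2+2\rho\langle\lambda_k-\lambda_{k-1},z_k-z_{k-1}\rangle$. The last term is nonnegative because $\partial g$ is monotone. Substituting (3) and $Ax_k-z_k=(\lambda_k-\lambda_{k-1})/\rho$, the right side of (4) becomes

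$$2\langle\lambda_{k-1}-\lambda_k,\lambda_k-\lambda'\rangle+2\rho^2\langle z_{k-1}-z_k,z_k-z'\rangle-2\rho\langle\lambda_k-\lambda_{k-1},z_k-z_{k-1}\rangle.$$

Apply $2\langle a-b,b-c\rangle=\|a-c\|^2-\|b-c\|^2-\|a-b\|^2$ to the first two terms. ∎

### C. The Feasible Iterate and the Averaged Output

We also use

$$y_k=x_k+A^{\mathsf T}(z_k-Ax_k),\qquad \bar x_k=\frac1W\sum_{i=0}^{W-1}x_{k-i}\quad(k\ge W).$$

The first satisfies $Ay_k=z_k$ and $\|y_k-x_k\|\le r_k/\rho$. It equals $z_k$ when $A=I$. The moving average $\bar x_k$ is only an output and is never fed back into the iteration.

## III. Convergence Analysis

We first state the assumptions. We then derive the upper bounds, followed by the lower bound caused by jumps.

### A. Assumptions

**Assumption 1.** *The function $f$ is twice continuously differentiable in $(x,\theta)$. For $\theta\in Q$, it is convex in $x$ with an $L$-Lipschitz gradient. The function $g$ is closed, proper and convex. As $\|x\|\to\infty$, $\Phi(x,\theta)\to\infty$ uniformly in $\theta\in Q$.*

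By convexity along rays, Assumption 1 gives $\Phi(x,\theta)\ge c\|x\|-C$, so $V$ and $x^*$ are bounded. It also makes the $x$-update solvable, since a recession direction of that subproblem would be one of $\Phi_k$.

Define

$$\Delta_t(\theta)=\sup_x\big\{t\|x-x^*(\theta)\|-\Phi(x,\theta)+V(\theta)\big\}.$$

**Assumption 2** (growth in the mean). *The minimizer is unique for almost every $\theta\in Q$, and $\mathbb E\Delta_t(\theta_0)\le K_0t^2$ for some $K_0$ and all small $t>0$.*

Strong convexity would give such a bound for every $\theta$. Section IV shows that randomness of the data gives it on average. By definition,

$$t\|y-x_k^*\|\le\Phi_k(y)-V_k+\Delta_t(\theta_k).\tag{5}$$

So a mean objective gap $O(t^2)$ implies a mean distance $O(t)$, however $y$ depends on the data.

The last assumption is needed only for lower bounds.

**Assumption 3** (a jump). *Up to a null set, some open ball $\mathcal B\subset Q$ is the disjoint union of two sets $E_1,E_2$ of positive measure such that $\|x^*(\theta)-x^*(\theta')\|\ge J>0$ for all $\theta\in E_1$ and $\theta'\in E_2$.*

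Fix any $\bar\rho\ge1$. The positive constants $c,C,\epsilon$ may depend on the problem, on $u_0$ and on $\bar\rho$, but never on $\eta$, $\rho$ or $k$. We call $(\rho,\eta)$ *admissible* if $0<\rho\le\bar\rho$ and $0<\eta\le\epsilon\rho$, with $\epsilon$ sufficiently small. We write

$$\tau=(\rho\eta^2)^{1/3}.$$

We use the following standard facts [11, Theorem 2.1.5]. Let $h$ be convex with an $L$-Lipschitz gradient, and let $D(x)=h(x)-h(x')-\langle\nabla h(x'),x-x'\rangle$. Then

$$\|\nabla h(x)-\nabla h(x')\|^2\le\min\big\{2LD(x),\ L\langle\nabla h(x)-\nabla h(x'),x-x'\rangle\big\}.\tag{6}$$

Together with $D(y)\le D(x)+\|\nabla D(x)\|\|y-x\|+\frac L2\|y-x\|^2$, this gives

$$D(y)\le2D(x)+L\|y-x\|^2.\tag{7}$$

Let $D_k$ be the function $D$ for $h=f_k$ and $x'=x_k^*$. The optimality conditions give

$$f_k(x)+g(z)+\langle\lambda_k^*,Ax-z\rangle-V_k=D_k(x)+\big[g(z)-g(z_k^*)-\langle\lambda_k^*,z-z_k^*\rangle\big].\tag{8}$$

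The bracket is nonnegative. In particular, $D_k\le\Phi_k-V_k$.

**Lemma 2.** *Under Assumptions 1 and 2, the following hold for small $\eta$.*

*(a) If $x$ is $\mathcal F_{k-1}$-measurable and $\|x\|\le R$, then $|\mathbb E[f_k(x)-f_{k-1}(x)]|\le C_R\eta^2$.*

*(b) For $j\le k$, both $\mathbb E[\Phi_k(x_j^*)-V_k]$ and $\mathbb E\|\lambda_k^*-\lambda_j^*\|^2$ are at most $C(k-j)\eta^2$. Also, $\mathbb E\|x_k^*-x_{k-1}^*\|\le C\eta$.*

*Proof.* Part (a) follows from Taylor's formula in $\theta$ and (2). The same argument, applied to $\|\theta-\theta_j\|^2$, gives $\mathbb E\|\theta_k-\theta_j\|^2\le C(k-j)\eta^2$.

Summing (a) with $x=x_j^*$ and using $\mathbb EV_j=\mathbb EV_k$ gives the first bound in (b). By (6),

$$\|\lambda_k^*-\lambda_j^*\|=\|\nabla f_k(x_k^*)-\nabla f_j(x_j^*)\|\le\sqrt{2L(\Phi_k(x_j^*)-V_k)}+C\|\theta_k-\theta_j\|,$$

which gives the second. The third follows from the first and (5) with $t=\eta$. ∎

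### B. Upper Bounds

Set $\beta=1/(12\max\{L,\bar\rho\})$. For $u=(z,\lambda)$, define

$$H_k(y,v;u)=f_k(y+A^{\mathsf T}v)+g(Ay)+\langle\lambda,v\rangle-\frac{\|v\|^2}{2\beta}+\frac{\beta\rho^2}{2}\|Ay-z\|^2,$$

$$\Psi_k(u)=\min_y\max_vH_k(y,v;u).$$

Whenever $g(Ay)<\infty$, $H_k$ is strongly concave in $v$ with constant $11/(12\beta)$. Hence, for every $v'$,

$$\max_vH_k(y,v;u)\le H_k(y,v';u)+\tfrac{6\beta}{11}\|\nabla_vH_k(y,v';u)\|^2.\tag{9}$$

The inner maximum is closed and convex in $y$, and is at least $\Phi_k(y)$. It therefore has a minimizer $\hat y$. Let $\hat v$ be the corresponding maximizer, and put $\hat x=\hat y+A^{\mathsf T}\hat v$ and $\hat z=A\hat y$.

**Proposition 1.** *Under Assumption 1, there is a vector $\hat\lambda$ such that*

$$\nabla f_k(\hat x)=-A^{\mathsf T}\hat\lambda,\qquad \hat\lambda+\beta\rho^2(z-\hat z)\in\partial g(\hat z),\qquad A\hat x-\hat z=\hat v=\beta(\lambda-\hat\lambda).\tag{10}$$

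*With $\hat u=(\hat z,\hat\lambda)$ and $a=\|u-\hat u\|_\rho$, we have*

$$\Phi_k(\hat y)+\tfrac\beta4a^2\ \le\ \Psi_k(u)\ \le\ V_k+\beta\rho\,a\,\|\hat y-x_k^*\|+\tfrac\beta2a^2.\tag{11}$$

*Proof.* The maximizer in $v$ is unique, so Danskin's theorem applies to the smooth part of the inner maximum. Since $A$ is onto, optimality in $y$ gives the first two relations in (10). Optimality in $v$ reads $A\nabla f_k(\hat x)+\lambda=\hat v/\beta$, which is the third.

Strong concavity gives $\Psi_k(u)\ge H_k(\hat y,0;u)+\frac{11}{24\beta}\|\hat v\|^2$. This implies the left inequality in (11). Substituting $\hat v=\beta(\lambda-\hat\lambda)$ gives

$$\Psi_k(u)=f_k(\hat x)+g(\hat z)+\langle\hat\lambda,\hat v\rangle+\tfrac\beta2a^2.$$

Adding the subgradient inequalities for $f_k$ at $\hat x$ and for $g$ at $\hat z$ gives

$$V_k\ge f_k(\hat x)+g(\hat z)+\langle\hat\lambda,\hat v\rangle+\beta\rho^2\langle z-\hat z,z_k^*-\hat z\rangle.$$

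Subtracting, and using $\rho\|z-\hat z\|\le a$, proves the right inequality. ∎

From now on, $\hat y_k$, $\hat u_k$, $a_k$ and so on refer to $\Psi_k(u_{k-1})$.

**Proposition 2.** *Under Assumption 1, for every $0<\rho\le\bar\rho$, we have $\|u_k-\hat u_k\|_\rho\le a_k$ and*

$$\Psi_k(u_k)\le\Psi_k(u_{k-1})-\tfrac\beta5r_k^2-\tfrac{\beta^2}2\rho\,a_k^2.\tag{12}$$

*Proof.* We bound the two inner products in (4) with $u'=\hat u_k$. Write $w=\lambda_{k-1}-\hat\lambda_k$. By (3), (6), (10) and $1/L\ge2\beta$,

$$\begin{aligned}
\langle\hat\lambda_k-\ell_k,Ax_k-\hat z_k\rangle&\ge2\beta\|\ell_k-\hat\lambda_k\|^2-\beta\langle\ell_k-\hat\lambda_k,w\rangle\\
&=\beta\big(\|w\|^2+3\langle w,\ell_k-\lambda_{k-1}\rangle+2r_k^2\big)\\
&\ge\tfrac\beta2\|w\|^2-\tfrac{5\beta}2r_k^2.
\end{aligned}$$

By monotonicity of $\partial g$ and Lemma 1,

$$\langle\lambda_k-\hat\lambda_k,z_k-\hat z_k\rangle\ge\beta\rho^2\langle z_{k-1}-\hat z_k,z_k-\hat z_k\rangle\ge\tfrac{\beta\rho^2}2\|z_{k-1}-\hat z_k\|^2-\tfrac\beta2r_k^2.$$

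Since $6\beta\rho\le1/2$, identity (4) yields

$$\|u_k-\hat u_k\|_\rho^2\le(1-\beta\rho)a_k^2-\tfrac12r_k^2.\tag{13}$$

Next, $\hat v_k=\beta w$ gives

$$H_k(\hat y_k,\hat v_k;u_k)-\Psi_k(u_{k-1})=\tfrac\beta2\big(\|u_k-\hat u_k\|_\rho^2-a_k^2-\|\lambda_k-\lambda_{k-1}\|^2\big).$$

Also $\nabla_vH_k(\hat y_k,\hat v_k;u_k)=\lambda_k-\lambda_{k-1}$. Hence (9) gives

$$\Psi_k(u_k)-\Psi_k(u_{k-1})\le\tfrac\beta2\big(\|u_k-\hat u_k\|_\rho^2-a_k^2\big)+\tfrac\beta{22}r_k^2.$$

Inserting (13) proves (12). ∎

**Remark 1.** The Douglas–Rachford envelope [12], [13] is a descent function for the ADMM when the penalty is large enough relative to $L$. We need penalties that tend to zero. The form of $\Psi_k$ is inspired by the Lasry–Lions double envelope [14], and its use as a potential follows the use of the Moreau envelope in [15].

**Theorem 1.** *Under Assumptions 1 and 2, every admissible pair $(\rho,\eta)$ satisfies*

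$$\overline{\mathbb E}\big[\|x_k-x_k^*\|+\|z_k-z_k^*\|\big]\le C\Big(\tau+\frac\eta\rho\Big),\qquad \overline{\mathbb E}\big[\Phi_k(y_k)-V_k\big]\le C\Big(\tau+\frac\eta\rho\Big)^2.\tag{14}$$

*Proof.* *Step 1: the envelope stays bounded.* Let $\check x_k$ be the point $\hat x$ associated with $\Psi_{k-1}(u_{k-1})$. It is $\mathcal F_{k-1}$-measurable. Applying (9) at the pair $(\hat y,\hat v)$ of $\Psi_{k-1}(u_{k-1})$ gives

$$\Psi_k(u_{k-1})\le\Psi_{k-1}(u_{k-1})+(f_k-f_{k-1})(\check x_k)+\beta\|\nabla(f_k-f_{k-1})(\check x_k)\|^2.\tag{15}$$

Choose $M_0\ge1+\sup_QV$ such that $M_0\ge\Psi_0(u_0)$ for all $\theta_0$ and $\rho$. Taking $y=A^{\mathsf T}z_0$ shows that this is possible. By (10) and (11), whenever an envelope value is at most $M_0+1$, the associated $\hat y$ and $\hat x$ are bounded by a constant.

Suppose that $\Psi_{k-1}(u_{k-1})\le M_0$. Then (15) gives $\Psi_k(u_{k-1})\le M_0+C_1\eta\le M_0+1$.

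- If $\Psi_k(u_{k-1})\le M_0$, then (12) gives $\Psi_k(u_k)\le M_0$.
- Otherwise, (11) gives $1\le C(a_k+a_k^2)$, so $a_k\ge c$. The decrease in (12) is then at least $c\rho$, which exceeds $C_1\eta$ for small $\epsilon$.

By induction, $\Psi_k(u_k)\le M_0$ for all $k$. Consequently $\check x_k$ and $e_k:=\|\hat y_k-x_k^*\|$ are bounded by a constant.

*Step 2: mean decrease.* Combine (12) and (15), take expectations using Lemma 2(a), and sum over $k$. Since $\Psi_k\ge V_k$ is bounded below, we obtain

$$\overline{\mathbb E}r_k^2\le C\eta^2,\qquad \overline{\mathbb E}a_k^2\le C\eta^2/\rho.\tag{16}$$

*Step 3: the envelope gap.* Let $G_k=\Psi_k(u_{k-1})-V_k$. By (5) and (11), $te_k\le G_k+\Delta_t(\theta_k)$. Use this with $t=\tau$, and insert $\beta\rho a_k\le\tau/2+(\beta\rho a_k)^2/(2\tau)$ into the right side of (11). Since $e_k\le C$,

$$G_k\le\tfrac12\big(G_k+\Delta_\tau(\theta_k)\big)+C(1+\rho^2/\tau)a_k^2.$$

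Put $\omega=\tau+\eta/\sqrt\rho$. Assumption 2, (16) and $\rho\eta^2=\tau^3$ give $\overline{\mathbb E}G_k\le C\omega^2$.

By Proposition 2, (6), (10) and (11),

$$\|\lambda_k-\lambda_k^*\|\le a_k+L\|\hat x_k-\hat y_k\|+\sqrt{2LG_k}\le C\sqrt{G_k}.$$

Taking $t=\omega$ in the bound on $e_k$, we conclude that

$$\overline{\mathbb E}e_k\le C\omega,\qquad \overline{\mathbb E}\|\lambda_k-\lambda_k^*\|^2\le C\omega^2.\tag{17}$$

*Step 4: the iterates.* Smoothness, convexity and (3) give

$$f_k(y_k)\le f_k(\hat y_k)-\langle\ell_k,z_k-\hat z_k\rangle+\frac{Lr_k^2}{2\rho^2},\qquad g(z_k)\le g(\hat z_k)+\langle\lambda_k,z_k-\hat z_k\rangle.$$

Moreover,

$$\langle\lambda_k-\ell_k,z_k-\hat z_k\rangle\le\rho\langle z_{k-1}-z_k,z_{k-1}-\hat z_k\rangle\le r_ka_k/\rho.$$

Thus $\Phi_k(y_k)-V_k\le G_k+C(a_k^2+r_k^2/\rho^2)$, which proves the second bound in (14). The first follows from (5) with $t=\tau+\eta/\rho$, together with $z_k=Ay_k$ and $\|x_k-y_k\|\le r_k/\rho$. ∎

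The bound of Theorem 1 is smallest for $\rho$ of order $\eta^{1/4}$. Averaging reduces the term $\eta/\rho$ and so permits a smaller penalty.

**Theorem 2.** *Under Assumptions 1 and 2, let $\rho=\eta^{2/5}$ and $W=\lceil1/\rho\rceil$. For small $\eta$,*

$$\overline{\mathbb E}\|\bar x_k-x_k^*\|\le C\eta^{4/5}.$$

*Proof.* For this choice, $\tau=\rho^2=\eta^{4/5}$, $\omega=2\tau$, $\eta^2/\rho^2=\rho^3$, $1\le\rho W\le2$ and $W\eta^2\le2\tau^2$.

*Step 1: truncation.* Fix $R$ such that $\|x^*\|\le R$, and such that $\Phi_k(y)-V_k\ge c\|y\|$ whenever $\|y\|\ge R/2$. One of $\|y_k\|$ and $\|x_k-y_k\|$ is at least $\|x_k\|/2$. Hence

$$X_k:=\|x_k\|\,\mathbf 1\{\|x_k\|>R\}\le C\big(\Phi_k(y_k)-V_k+r_k^2/\rho^2\big).$$

By (14) and (16), $\overline{\mathbb E}X_k\le C\rho^3$.

Consider a window $j<k\le n=j+W$. Let $\nu\in[j,n]$ be the largest index such that $\|x_k\|\le R$ for all $j<k\le\nu$. Set $(x_k',z_k')=(x_k,z_k)$ for $k\le\nu$, and $(x_k',z_k')=(x_j^*,z_j^*)$ for $k>\nu$. These pairs are adapted. Denote their averages over the window by $(\bar x',\bar z')$.

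We have $\|\bar x_n-\bar x'\|\le3\sum_{k=j+1}^nX_k$. With time averages now taken over $j$,

$$\overline{\mathbb E}\|\bar x_n-\bar x'\|\le CW\rho^3\le C\tau.\tag{18}$$

*Step 2: convexity across time.* Let $m_i$ be the average of $x'_{j+1},\dots,x'_{j+i}$, and set $m_0=0$. Then

$$i\,f_{j+i}(m_i)\le(i-1)f_{j+i}(m_{i-1})+f_{j+i}(x'_{j+i}).$$

The point $m_{i-1}$ is bounded and $\mathcal F_{j+i-1}$-measurable. By Lemma 2(a), replacing $f_{j+i}(m_{i-1})$ by $f_{j+i-1}(m_{i-1})$ changes its expectation by $O(\eta^2)$. Summing over $i$ gives

$$\mathbb Ef_n(\bar x')\le\frac1W\sum_{k=j+1}^n\mathbb Ef_k(x_k')+CW\eta^2.\tag{19}$$

*Step 3: the gap of the average.* Take $u'=(z_j^*,\lambda_n^*)$ in the pathwise identity (4). By convexity and (3),

$$f_k(x_k)+g(z_k)+\langle\lambda_n^*,Ax_k-z_k\rangle-\Phi_k(x_j^*)\le\frac{\|u_{k-1}-u'\|_\rho^2-\|u_k-u'\|_\rho^2}{2\rho}.$$

The left side vanishes if $(x_k,z_k)$ is replaced by $(x_j^*,z_j^*)$. Let $\Lambda\ge0$ be the quantity (8) at time $n$, evaluated at $(\bar x',\bar z')$. Sum over $j<k\le\nu$, divide by $W$, and use (19), convexity of $g$ and Lemma 2(b). This gives

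$$\mathbb E\Lambda+\tfrac14\mathbb E\|\lambda_\nu-\lambda_n^*\|^2\le\tfrac12\mathbb E\|u_j-u'\|_\rho^2+C\tau^2.$$

Here $\rho\|z_j-z_j^*\|\le a_j+\rho e_j$ and $e_j^2\le Ce_j$. So (16), (17) and Lemma 2(b) give

$$\overline{\mathbb E}\|u_j-u'\|_\rho^2\le C(\tau^2+\rho^2\tau)\le C\tau^2.$$

Since $A\bar x'-\bar z'=(\lambda_\nu-\lambda_j)/(\rho W)$, both $\overline{\mathbb E}\Lambda$ and $\overline{\mathbb E}\|A\bar x'-\bar z'\|^2$ are at most $C\tau^2$.

Finally, let $\bar y=\bar x'+A^{\mathsf T}(\bar z'-A\bar x')$. By (7) and (8),

$$\Phi_n(\bar y)-V_n\le2\Lambda+L\|A\bar x'-\bar z'\|^2.$$

Now (5) with $t=\tau$ gives $\overline{\mathbb E}\|\bar y-x_n^*\|\le C\tau$. The result follows from $\|\bar y-\bar x'\|=\|A\bar x'-\bar z'\|$ and (18). ∎

### C. The Lower Bound Caused by Jumps

The next result compares the frequency of jumps with the speed of the iterates. It holds for every $\rho>0$.

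**Proposition 3.** *Let $A=I$ and let Assumptions 1–3 hold. There is $c_0>0$ such that, if an integer $W\ge1$ satisfies $\eta\sqrt W\le c_0$ and $\eta W^{3/2}\le c_0\rho$, then for every $j$,*

$$\mathbb P\big(\|z_j-x_j^*\|\ge\tfrac J4\big)+\mathbb P\big(\|z_{j+W}-x_{j+W}^*\|\ge\tfrac J4\big)+\mathbb P\big(\|\lambda_j-\lambda_j^*\|\ge\tfrac{J\rho}4\big)\ge c\,\eta\sqrt W.\tag{20}$$

*Proof.* *Step 1: the probability of a jump.* The indicator of $E_1$ is not almost everywhere constant on $\mathcal B$. Hence there is $\varphi\in C_c^\infty(\mathcal B)$ with $|\varphi|\le1$ and $w:=\int_{E_1}\nabla\varphi\ne0$. For small $\zeta$,

$$\int\varphi(\theta)\big[\mathbf 1_{E_1}(\theta+\zeta)-\mathbf 1_{E_1}(\theta)\big]\,d\theta=-\langle w,\zeta\rangle+O(\|\zeta\|^2).$$

So the points $\theta\in\operatorname{supp}\varphi$ for which $\theta$ and $\theta+\zeta$ lie in different sets $E_i$ have measure at least $|\langle w,\zeta\rangle|-C\|\zeta\|^2$.

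Let $s=\eta\sqrt W$ and $\zeta_i=\eta(\xi_{j+1}+\dots+\xi_{j+i})$. The variable $\langle w,\zeta_W\rangle$ has variance $\|w\|^2s^2/3$, and its fourth moment is at most three times its squared variance. By the Paley–Zygmund inequality, $|\langle w,\zeta_W\rangle|\ge\|w\|s/3$ with probability at least $1/12$. By Kolmogorov's inequality, $\max_{i\le W}\|\zeta_i\|\le C_2s$ with probability at least $23/24$, for a suitable $C_2$.

Both events are independent of $\theta_j$. If they occur, $\theta_j\in\operatorname{supp}\varphi$ and $c_0$ is small, then the walk stays in $\mathcal B$ and is not reflected. Therefore, with probability at least $cs$,

$$\|x_{j+W}^*-x_j^*\|\ge J,\qquad \max_{j\le k\le j+W}\|\theta_k-\theta_j\|\le C_2s.\tag{21}$$

*Step 2: the speed of the iterates.* Put $b_k=\|u_k-u_j^*\|_\rho$ and $\delta_k=\|\nabla f_k(x_j^*)-\nabla f_j(x_j^*)\|$. Take $u'=u_j^*$ in (4). By monotonicity of $\nabla f_k$ and $\partial g$, its right side is at least

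$$-2\rho\delta_k\|x_k-x_j^*\|\ge-2\delta_k(r_k+b_{k-1}).$$

Hence $b_k^2\le b_{k-1}^2-r_k^2+2\delta_k(r_k+b_{k-1})\le(b_{k-1}+\delta_k)^2$.

On the event (21), this gives $b_{j+W}\le b_j+CsW\le b_j+J\rho/4$ for small $c_0$. If the first and third events in (20) both fail, then $b_j\le J\rho/2$, and so $\|z_{j+W}-x_j^*\|\le3J/4$. By (21), the second event then occurs. ∎

**Theorem 3.** *Let $A=I$ and let Assumptions 1–3 hold. Every admissible pair with $\rho\ge\eta^{1/4}$ satisfies*

$$\underline{\mathbb E}\,\mathbf 1\{\|x_k-x_k^*\|\ge J/8\}\ge c\tau,\qquad \underline{\mathbb E}\big[\Phi_k(z_k)-V_k\big]\ge c\tau^2.$$

*Hence both bounds of Theorem 1 are of exact order in this range.*

*Proof.* In this range, $\eta/\rho\le\tau$, $\omega\le C\tau$ and $\tau/\rho^2\le\eta^{1/4}$. Take $W=\lfloor(c_0\rho/\eta)^{2/3}\rfloor$, so that $\eta\sqrt W$ is of order $\tau$. By (17) and Markov's inequality, the time average of the third probability in (20) is at most $C\tau^2/\rho^2\le C\eta^{1/4}\tau$. Averaging (20) over $j$ therefore gives

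$$\underline{\mathbb E}\,\mathbf 1\{\|z_k-x_k^*\|\ge J/4\}\ge c\tau.$$

By (16), $\overline{\mathbb E}\,\mathbf 1\{\|x_k-z_k\|\ge J/8\}\le C\eta^2/\rho^2\le C\tau^2$. This proves the first claim. By (5), the mean objective gap is at least $c\tau t-K_0t^2$. Taking $t=c\tau/(2K_0)$ proves the second. ∎

**Remark 2.** For fixed $\rho$, the drift of [1] is a weighted sum of $\|z_k^*-z_{k-1}^*\|$ and $\|\lambda_k^*-\lambda_{k-1}^*\|$. Its mean is $O(\eta)$ by Lemma 2(b), even in the presence of jumps. The mean tracking error is of order $\eta^{2/3}$. Thus the proportionality between error and drift fails, even on average.

## IV. Examples

We now apply the analysis to the two kinds of problems simulated in [1].

### A. The Dynamic Sharing Problem

Suppose that subsystem $i$ pays a fluctuating price $\pi^{(i)}$ for its decision $x^{(i)}$, in addition to a smooth convex local cost. The data then have the form $\theta=(\theta',\pi)$, and

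$$f(x,\theta)=f^0(x,\theta')+\langle\pi,x\rangle.\tag{22}$$

The following proof uses the overlap of shifted boxes, as in the analysis of perturbed leaders by Kalai and Vempala [16].

**Proposition 4.** *If $f$ has the form (22), then Assumption 1 implies Assumption 2.*

*Proof.* Because $\Phi$ grows at least linearly, minimizers exist and are bounded for prices in a neighborhood of the box. The value $V$ is concave in $\pi$, and every minimizer is a supergradient. So the minimizer is unique almost everywhere.

Fix a coordinate $i$, and let $x^\pm$ minimize $\Phi(x,\theta)\mp tx_i$. Since $\Phi(x,\theta)\mp tx_i\ge V(\theta)\mp tx_i^\pm$, every $x$ satisfies

$$\pm t(x_i-x_i^*)\le\Phi(x,\theta)-V(\theta)+R_i^\pm,\qquad R_i^\pm:=\pm t(x_i^\pm-x_i^*).\tag{23}$$

Taking $x=x^*$ shows that $R_i^\pm\ge0$. The point $x^\pm$ is the minimizer after the $i$th price is shifted by $\mp t$. This shift changes the uniform law on $Q$ by $O(t)$ in total variation, so $\mathbb ER_i^\pm\le Ct^2$. Summing (23) over $i$, with the appropriate signs, gives $\Delta_{t/N}\le N^{-1}\sum_i(R_i^++R_i^-)$. ∎

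Theorems 1 and 2 therefore hold for all such sharing problems, with no curvature requirement.

For an example with jumps, let $n\ge2$ suppliers share a unit load. Take $f=\langle\pi,x\rangle$ with $\pi\in[0,1]^n$, $A=I$, and $g$ the indicator of the unit simplex. The optimal point selects the cheapest supplier, so Assumption 3 holds. For fixed $\rho$, the mean error has exact order $\eta^{2/3}$ and the mean excess cost has exact order $\eta^{4/3}$.

### B. Dynamic LASSO

#### 1) Problem Formulation

Let $A=I$, $g(z)=\gamma\|z\|_1$, and

$$f(x,\theta)=\tfrac12\|Fx-h\|^2,\qquad h=F\tilde x,$$

where the ground truth $\tilde x\in\mathbb R^p$ is supported on its first $q$ entries. The data are

$$\theta=(F,\tilde x_1,\dots,\tilde x_q)\in Q=[-1,1]^{m\times p}\times[0,1]^q.$$

This is the model of [1, Section IV-B] with two changes: the walk is reflected in its initial box, and the measurement noise is zero. We assume that

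$$1\le m<p,\qquad 1\le q\le p,\qquad 0<\gamma<mq.\tag{24}$$

The last condition excludes only the trivial case, since $x^*=0$ throughout $Q$ when $\gamma\ge mq$. The values $m=10$, $p=30$, $q=2$ and $\gamma=0.2$ used in [1] satisfy (24).

We use one known result [17, Section 2.2]. For almost every matrix $F$, and then for every $h$ and every $\gamma>0$, the LASSO has a unique minimizer, and this minimizer has at most $m$ nonzero entries.

#### 2) Verification of the Assumptions

**Proposition 5.** *Under (24), the dynamic LASSO satisfies Assumptions 1–3.*

*Proof.* Assumption 1 is immediate. We record two facts for the others. First, the optimality conditions give

$$\Phi(x,\theta)-V(\theta)=\tfrac12\|F(x-x^*)\|^2+\sum_l(\gamma|x_l|-\lambda_l^*x_l),\tag{25}$$

where every term is nonnegative.

Second, fix $i$, and let $T_\alpha$ divide the $i$th column of $F$ by $\alpha$ and multiply $\tilde x_i$ by $\alpha$. The substitution $x_i\mapsto\alpha x_i$ turns the reweighted objective

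$$\Phi(x,\theta)+(\alpha-1)\gamma|x_i|\tag{26}$$

into the LASSO with data $T_\alpha\theta$.

*Assumption 2.* Let $t\le\gamma/2$, and let $x^\pm$ minimize (26) with $\alpha=1\mp t/\gamma$. As in (23),

$$\pm t(|x_i|-|x_i^*|)\le\Phi(x,\theta)-V(\theta)+R_i^\pm,\qquad R_i^\pm:=\pm t(|x_i^\pm|-|x_i^*|)\ge0.$$

Here $x_i^\pm=x_i^*(T_\alpha\theta)/\alpha$ is bounded, and $T_\alpha$ changes the uniform law on $Q$ by $O(t)$ in total variation. Hence $\mathbb ER_i^\pm\le Ct^2$.

If $x_ix_i^*<0$, then (25) gives $2\gamma|x_i|\le\Phi-V$. So in all cases

$$|x_i-x_i^*|\le\big||x_i|-|x_i^*|\big|+(\Phi-V)/\gamma.$$

It follows that $t|x_i-x_i^*|\le2(\Phi-V)+R_i^++R_i^-$. Summing over $i$ gives $\mathbb E\Delta_{t/(2p)}\le Ct^2$.

*Assumption 3.* We first construct data whose minimizers form a segment. Let $S=\{1,\dots,m+1\}$. Since $\gamma<mq$, we can choose $0<\kappa'<\kappa<1$ and $\tilde x_1,\dots,\tilde x_q\in(0,1)$, all close to $1$, so that

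$$\mu:=\sum_{l\in S}\tilde x_l+\frac{\kappa'}\kappa\sum_{l\notin S}\tilde x_l-\frac\gamma{m\kappa^2}>0.$$

Perturbing $\kappa'$ if necessary, we may assume that $\mu\ne\sum_{l\in S}\tilde x_l$. Let $x^0$ equal $\mu/(m+1)$ on $S$ and zero elsewhere.

Let $\mathbf 1\in\mathbb R^m$ be the all-ones vector, and choose vectors $b_l\in\mathbf 1^\perp$, $l\in S$, that affinely span $\mathbf 1^\perp$. Since $\sum_{l\in S}(x_l^0-\tilde x_l)\ne0$, a common translation makes $\sum_{l\in S}(x_l^0-\tilde x_l)b_l=0$. Define the columns of $F$ by

$$F_l=\kappa\mathbf 1+b_l\quad(l\in S),\qquad F_l=\kappa'\mathbf 1\quad(l\notin S).$$

After scaling the $b_l$ down, the resulting data $\theta^0$ lie in the interior of $Q$.

By construction, $F(\tilde x-x^0)=\frac\gamma{m\kappa}\mathbf 1$. So $-\nabla f(x^0,\theta^0)$ equals $\gamma$ on $S$ and $\gamma\kappa'/\kappa$ off $S$, and $x^0$ is optimal. By (25), the minimizers are the nonnegative vectors supported on $S$ with $Fx=Fx^0$. The columns in $S$ have rank $m$. Hence the minimizers form a nondegenerate segment $[x',x'']$ whose interior points have $m+1$ nonzero entries.

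Choose $i$ with $x_i'<x_i''$, relabeling the endpoints if needed, and put $J=(x_i''-x_i')/3$. Minimizers are locally bounded, and limits of minimizers are minimizers. Almost every $\theta$ has a minimizer with at most $m$ nonzero entries. Therefore, on a small ball $\mathcal B$ around $\theta^0$, almost every $x^*(\theta)$ lies within $J$ of $x'$ or of $x''$. These two cases define $E_1$ and $E_2$, which have the required separation.

It remains to show that both sets have positive measure. For $\alpha<1$, comparison with $x''$ shows that every minimizer of (26) at $\theta^0$ has $|x_i|\ge x_i''$. For $\alpha$ close to $1$, we have $T_\alpha\theta^0\in\mathcal B$, and every minimizer at $T_\alpha\theta^0$ has $|x_i|\ge\alpha x_i''>x_i'+J$. The strict inequality persists on a neighborhood, which therefore lies in $E_2$ up to a null set. Taking $\alpha>1$ and comparing with $x'$ treats $E_1$ in the same way. ∎

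#### 3) The Tracking Error

The term $\eta/\rho$ comes from the motion of the row space of $F_k$. To prove it, we adapt the argument that controls a random matrix through the distance of one row from the span of the others [18].

**Proposition 6.** *Under (24), for small $\eta$, every $0<\rho\le\bar\rho$ and every $k\ge1$,*

$$\mathbb E\|x_k-x_k^*\|\ge c\min\{1,\eta/\rho\}-C\eta.$$

*Proof.* The vector $w=\lambda_{k-1}+\rho(x_{k-1}^*-z_{k-1})$ is $\mathcal F_{k-1}$-measurable. By (3), $\ell_k=w+\rho(x_k-x_{k-1}^*)$ lies in the row space of $F_k$. Hence

$$\rho\|x_k-x_{k-1}^*\|\ge\min_v\|F_k^{\mathsf T}v-w\|.\tag{27}$$

Condition on $\mathcal F_{k-1}$, suppose that $w\ne0$, and put $\delta=\eta/(8m^2p)$. Let $\phi_1,\dots,\phi_m$ be the rows of $F_k$. Since $m<p$, there is a unit vector $n_i$ orthogonal to $w$ and to all rows other than $\phi_i$. We choose it as a function of those vectors.

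Suppose that $\|F_k^{\mathsf T}v-w\|\le\delta\|w\|$ for some $v$. Then $\|v\|_\infty\ge\|w\|/(2m\sqrt p)$. For an index $i$ with $|v_i|=\|v\|_\infty$, the inner product with $n_i$ gives $|\langle n_i,\phi_i\rangle|\le2m\sqrt p\,\delta$.

Some entry of $n_i$ has modulus at least $p^{-1/2}$. So, given the other rows, $\langle n_i,\phi_i\rangle$ has density at most $\sqrt p/\eta$. By a union bound, such a $v$ exists with conditional probability at most $4m^2p\delta/\eta=1/2$. Writing $Y=\mathbb E\|x_k-x_{k-1}^*\|$, we obtain from (27) that

$$\rho Y\ge\tfrac\delta2\,\mathbb E\|w\|.$$

On the other hand, $\ell_k=-\nabla f_k(x_k)$ gives

$$\mathbb E\|w\|\ge\mathbb E\|\lambda_{k-1}^*\|-C\eta-(L+\bar\rho)Y.$$

The term $\mathbb E\|\lambda_{k-1}^*\|$ is a positive constant, because $\|\lambda^*\|\ge\gamma$ whenever $x^*\ne0$, and this holds on $E_2$. So either $Y\ge c$ or $\mathbb E\|w\|\ge c$. In both cases, $Y\ge c\min\{1,\eta/\rho\}$. Lemma 2(b) completes the proof. ∎

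**Theorem 4.** *For the dynamic LASSO under (24), every admissible pair $(\rho,\eta)$ satisfies*

$$c\Big[(\rho\eta^2)^{1/3}+\frac\eta\rho\Big]\le\underline{\mathbb E}\|x_k-x_k^*\|\le\overline{\mathbb E}\|x_k-x_k^*\|\le C\Big[(\rho\eta^2)^{1/3}+\frac\eta\rho\Big].\tag{28}$$

*For small $\eta$, every penalty $\rho>0$ gives $\underline{\mathbb E}\|x_k-x_k^*\|\ge c\eta^{3/4}$, and $\rho=\eta^{1/4}$ attains this order. The averaged output of Theorem 2 has mean error at most $C\eta^{4/5}$.*

*Proof.* By Proposition 5, Theorems 1–3 apply. This gives the upper bounds, and the lower bound in (28) for $\rho\ge\eta^{1/4}$. For $\rho\le\eta^{1/4}$, we have $\tau\le\eta/\rho$, and the lower bound follows from Proposition 6.

For the claim about all penalties, take $\bar\rho\ge16\gamma\sqrt p/J$. Proposition 6 covers $\rho\le\eta^{1/4}$, and (28) covers $\eta^{1/4}\le\rho\le\bar\rho$.

Now let $\rho>\bar\rho$. All multipliers lie in $[-\gamma,\gamma]^p$. Hence the third event in (20) is empty, and $\|x_k-z_k\|\le J/8$. Proposition 3 with $W=\lfloor(c_0/\eta)^{2/3}\rfloor$ then gives $\underline{\mathbb E}\|x_k-x_k^*\|\ge c\eta^{2/3}\ge c\eta^{3/4}$. ∎

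**Remark 3.** In their sharing experiment, Cao and Liu observe that an intermediate penalty works best. Formula (28) establishes such a tradeoff for the LASSO. A large penalty makes the iterates slow to follow a jump, while a small penalty amplifies each change of the matrix by $1/\rho$. Our constants are not explicit and depend on the dimensions, so we do not claim that the values of $\eta$ simulated in [1] are small enough to display these exponents.

## V. Conclusion

In this paper, we have found the exact order of the mean tracking error of the dynamic ADMM for the underdetermined LASSO with reflected random-walk data. The order is $\eta^{2/3}$ for a fixed penalty and $\eta^{3/4}$ for the best penalty, and a moving average reaches $O(\eta^{4/5})$. The upper bounds extend to convex sharing problems with fluctuating prices. We have not proved that $4/5$ is the best exponent for averaged outputs, and we have not treated independent measurement noise at each time slot.

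## References

[1] X. Cao and K. J. R. Liu, "Dynamic sharing through the ADMM," arXiv:1702.03874, 2017.

[2] Q. Ling and A. Ribeiro, "Decentralized dynamic optimization through the alternating direction method of multipliers," *IEEE Trans. Signal Process.*, 2014.

[3] N. Bastianello, D. Deplano, M. Franceschelli, and K. H. Johansson, "Robust online learning over networks," *IEEE Trans. Autom. Control*, 2025.

[4] M. Maros and J. Jaldén, "On decentralized tracking with ADMM for problems with time-varying curvature," arXiv:1903.06492, 2019.

[5] A. Balavoine, C. J. Rozell, and J. Romberg, "Discrete and continuous-time soft-thresholding with dynamic inputs," arXiv:1405.1361, 2014.

[6] A. Simonetto, "Time-varying convex optimization via time-varying averaged operators," arXiv:1704.07338, 2017.

[7] L. Madden, S. Becker, and E. Dall'Anese, "Bounds for the tracking error of first-order online optimization methods," arXiv:2003.02400, 2020.

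[8] T. Kamijima, N. Marumo, and A. Takeda, "Accelerated proximal gradient method for non-strongly convex time-varying optimization," arXiv:2610.11425, 2026.

[9] B. Widrow, J. M. McCool, M. G. Larimore, and C. R. Johnson, "Stationary and nonstationary learning characteristics of the LMS adaptive filter," *Proc. IEEE*, 1976.

[10] H. Wang and A. Banerjee, "Online alternating direction method," arXiv:1206.6448, 2012.

[11] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[12] P. Patrinos, L. Stella, and A. Bemporad, "Douglas–Rachford splitting: Complexity estimates and accelerated variants," arXiv:1407.6723, 2014.

[13] A. Themelis and P. Patrinos, "Douglas–Rachford splitting and ADMM for nonconvex optimization: Tight convergence results," arXiv:1709.05747, 2017.

[14] J.-M. Lasry and P.-L. Lions, "A remark on regularization in Hilbert spaces," *Israel J. Math.*, 1986.

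[15] D. Davis and D. Drusvyatskiy, "Stochastic model-based minimization of weakly convex functions," *SIAM J. Optim.*, 2019.

[16] A. Kalai and S. Vempala, "Efficient algorithms for online decision problems," *J. Comput. Syst. Sci.*, 2005.

[17] R. J. Tibshirani, "The lasso problem and uniqueness," *Electron. J. Stat.*, 2013.

[18] M. Rudelson and R. Vershynin, "The Littlewood–Offord problem and invertibility of random matrices," *Adv. Math.*, 2008.
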